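# The Price of Causality for Delay Minimization in a Gaussian Energy Harvesting System

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider an energy harvesting transmitter with an unlimited battery on a non-fading Gaussian channel, and ask how much extra energy makes up for not knowing future arrivals. In the worst case over stationary ergodic data arrivals and harvests that have a long-run rate, the answer is a factor of $e$. More generally, a causal transmitter whose harvests are multiplied by $\beta$ can keep its long-run average delay within a factor $\gamma\ge1$ of the offline minimum if $\beta>e(1-1/\gamma)^{\gamma-1}$. For any smaller $\beta$, there are inputs on which it cannot. Our policy uses no statistics, while the converse holds even when they are known. The results apply to the delay of bits, and to the delay of whole packets when packet sizes are equal. We also treat arbitrary finite data arrivals when energy is priced rather than harvested, and show that the optimum competitive ratio for delay plus energy is $1.5422\ldots$. The same ratio is achievable for speed scaling with unit jobs and power $s^\alpha$, for every $\alpha>1$, improving the known ratio of $2$.

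## I. INTRODUCTION

We study a transmitter that runs on harvested energy and must deliver data packets that arrive over time. Much of the theory of such systems is offline, meaning that all arrivals are known in advance. Reference [1] minimized the transmission completion time in this setting. Tong, Ulukus and Chen [2] minimized the average delay, and found that on a Gaussian channel the optimum power falls linearly between arrivals. Their work was extended to finite buffers and broadcast channels in [3], and to fading in [4]. A practical transmitter, however, is causal. For causal transmitters, [5] showed that a greedy policy minimizes mean delay when the rate is linear in the power, and [6], [7] studied Markov models with known statistics. Competitive guarantees against the offline optimum are known for the completion time [8], [9], and a universally near-optimal policy is known for throughput under i.i.d. harvests [10].

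In this paper, we determine how far the offline minimum delay of [2] is from what a causal transmitter can achieve. Let the causal transmitter harvest $\beta$ times as much energy as the offline one, and require its average delay to be at most $\gamma$ times the offline minimum. For the Gaussian channel with stationary ergodic data arrivals and an unlimited battery, we show that the worst-case threshold is

$$\beta^*(\gamma)=e\left(1-\frac1\gamma\right)^{\gamma-1},\qquad \beta^*(1)=e. \tag{1}$$

Thus, any gain above $e$, or about $4.34$ dB, lets a transmitter that knows no statistics match one that knows the entire future. This holds at every load, and no smaller gain suffices for all inputs. For bit delay, the policy averages schedules in which the power *rises* linearly, the mirror image of the shape found in [2].

The main step is a guarantee for arbitrary finite data arrivals when energy has a fixed price. With packets of equal size, this is the speed scaling problem of Albers and Fujiwara [11]. The best ratios we know of in the literature equal $2$, both for fractional delay [12], [13] and for the delay of whole jobs [14]; see [15] for a recent account. Those results cover more general settings than ours. We obtain the ratio $c=1.5422\ldots$, the solution of $\beta^*(c)=c$. It is optimal for the Gaussian channel, and it is the smallest ratio that is achievable for all power laws.

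Several ingredients come from elsewhere. Averaging a one-parameter family of online algorithms, and integrating a relation between their costs, follows the analysis of ski rental and TCP acknowledgment in [16]. Our basic schedule is a service curve construction from network calculus [17], or equivalently a Hopf–Lax formula. Its packet version uses an entropy inequality of the kind known for monotone difference schemes [18]. We tune the energy price by enumeration, as in [19].

## II. SYSTEM MODEL AND PROBLEM FORMULATION

Packets of sizes $B_1,B_2,\ldots>0$ arrive at times $0=t_1\le t_2\le\cdots$. Let $x_n=B_1+\cdots+B_n$ and $x_0=0$. We label the bits by real numbers $x>0$, and write $t(x)=t_n$ for $x\in(x_{n-1},x_n]$. Let $B_a(t)$ and $E_a(t)$ be the data and the energy that have arrived by time $t$. Both are step functions with finitely many jumps in bounded intervals. The battery and the data buffer are unlimited.

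Power $p$ gives rate $r(p)$. We assume that $r$ is continuous, increasing and strictly concave, is differentiable for $p>0$, and satisfies $r(0)=0$, $r(\infty)=\infty$ and $r'(\infty)=0$. Spending time $\tau$ per bit costs energy

$$\phi(\tau)=\tau\, r^{-1}(1/\tau) \tag{2}$$

per bit. The function $\phi$ is continuously differentiable and strictly convex, and decreases from $\infty$ to a limit $\phi_\infty\ge0$. We say that $r$ is *regular* if $\log\phi$ is convex. The Gaussian rate $r(p)=\log(1+p)$ is regular, since $\phi(\tau)=\sum_{k\ge0}\tau^{-k}/(k+1)!$ is a sum of log-convex functions. The power laws $r(p)=p^{1/\alpha}$, $\alpha>1$, are regular, since $\phi(\tau)=\tau^{1-\alpha}$. All logarithms are natural.

For a power function $p(t)$, let $E(t)=\int_0^tp$ and $B(t)=\int_0^tr(p)$. We call $p$ a *schedule* if $B(t)\le B_a(t)$ for all $t$. It is *feasible for* $E_a$ if also $E(t)\le E_a(t)$ for all $t$. A policy is *causal* if $p(t)$ depends only on the arrivals up to time $t$, and possibly on independent randomness.

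Bit $x$ departs at time $f(x)=\inf\{t:B(t)\ge x\}$. We measure the total delay of the first $N$ packets in one of two ways:

$$D_N=\int_0^{x_N}\big(f(x)-t(x)\big)\,dx\qquad\text{or}\qquad D_N=\ell\sum_{n=1}^N\big(f(x_n)-t_n\big). \tag{3}$$

The first is the *bit delay* of [2]. The second is the *packet delay*, which we use only when all packets have the same size $\ell$. In both cases, serving packets in order of arrival loses nothing. The *average delay* is $\bar D=\limsup_N D_N/x_N$. All results below hold for either measure.

An input is *stationary* if both of the following hold:

- The sequence $(t_{n+1}-t_n,B_n)$ is stationary and ergodic, with finite positive means.
- Almost surely, $E_a(t)/t\to h$ for a constant $h\in(0,\infty)$.

The harvests may depend on the data in any way. Let $\rho=\mathbb EB_1/\mathbb E(t_2-t_1)$ be the data rate. For each realization, let $\bar D^*$ be the infimum of $\bar D$ over all schedules feasible for $E_a$. This is the offline minimum.

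**Theorem 1** *Let $\gamma\ge1$.*

*(i) Let $r$ be regular and $\beta>\beta^*(\gamma)$. There is a deterministic causal policy, not depending on the input statistics, that is feasible for $\beta E_a$ and has $\bar D\le\gamma\bar D^*$ almost surely on every stationary input.*

*(ii) Let $r(p)=\log(1+p)$ and $0<\beta<\beta^*(\gamma)$. There is a stationary input with equal packet sizes on which every causal policy feasible for $\beta E_a$ has $\bar D>\gamma\bar D^*$ almost surely, even if the policy knows the input statistics.*

In the next theorem there is no harvesting constraint, and energy has a price $\kappa$. The input is any finite sequence of packets, and $D$ and $E$ denote the total delay and energy.

**Theorem 2** *Let $\gamma\ge1$ and $\kappa>0$.*

*(i) Let $r$ be regular. There is a deterministic causal policy such that, for every finite input and every schedule that delivers it with delay $D'$ and energy $E'$,*

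$$D+\kappa E\le\gamma D'+\kappa\beta^*(\gamma)E'. \tag{4}$$

*(ii) Let $r(p)=\log(1+p)$ and $0<\beta<\beta^*(\gamma)$. No causal policy satisfies (4) with $\beta$ in place of $\beta^*(\gamma)$, even in expectation and even for packets of one fixed size.*

**Corollary 1** *Let $c=1.5422\ldots$ solve $c\log c-(c-1)\log(c-1)=1$. For the Gaussian channel, the optimum deterministic and randomized competitive ratios for $D+\kappa E$ both equal $c$. For $r(p)=p^{1/\alpha}$, the ratio $c$ is achievable for every $\alpha>1$, and no smaller constant is achievable for all $\alpha$.*

## III. FINDING THE CAUSAL TRANSMISSION POLICY

The policy is built in stages. We first construct a family of causal schedules indexed by a parameter $z$, once for each delay measure. We then average the family over $z$ to prove Theorem 2(i). Finally, we adapt the energy price to the harvests to prove Theorem 1(i).

We describe a schedule by a *timetable* $(W,\delta)$, where $W(x)$ is the delay charged to bit $x$, and $\delta(x)>0$ is the time spent per bit.

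- For bit delay, $W\ge0$, and $d(x)=t(x)+W(x)$ is nondecreasing. Inside each packet, $d$ is locally absolutely continuous with derivative $\delta$. Bit $x$ is sent at time $d(x)$.
- For packet delay, $W=C_n-t_n$ and $\delta=\delta_n$ on packet $n$, where $C_n-\ell\delta_n\ge\max(C_{n-1},t_n)$ and $C_0=-\infty$. Packet $n$ is sent at constant rate during $[C_n-\ell\delta_n,C_n]$.

In both cases, $D=\int W\,dx$ and $E=\int\phi(\delta)\,dx$. The constraints are convex, so an average of timetables is a timetable. If the entries for each packet do not depend on later packets, the schedule is causal.

**Lemma 1** *For each delay measure there is a family $(W_z,\delta_z)$, $z>0$, which is a timetable for almost every $z$ and has the following properties, where $W_0=0$.*

*(a) The entries for packet $n$ depend only on packets $1,\ldots,n$, and are invariant under a shift of time.*

*(b) For every bit $x$ and $0\le z<\theta$,*

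$$W_\theta(x)-W_z(x)\ge\int_z^\theta\phi(\delta_w(x))\,dw. \tag{5}$$

*(c) If any schedule delivers the first $N$ packets with delay $D'$ and energy $E'$, then, for all $\theta>0$,*

$$\int_0^{x_N}W_\theta(x)\,dx\le D'+\theta E'. \tag{6}$$

*(d) $\delta_z(x)\le\Delta_z(x)$, where $\Delta_z(x)$ is finite, depends only on the position of $x$ in its packet, increases in $z$, and tends to $0$ as $z\downarrow0$.*

*(e) Inserting a packet before the first one does not decrease $W_z$ at any existing bit. If packets are inserted in this way indefinitely and $W_z$ stays bounded at a bit, then $\delta_z$ converges at that bit.*

### A. Construction for Bit Delay

For $y,z>0$, let

$$G_z(y)=\min_{\tau>0}\{y\tau+z\phi(\tau)\}. \tag{7}$$

The minimizer $\tau_z(y)$ solves $-\phi'(\tau)=y/z$. It is continuous, decreases in $y$, increases in $z$, and tends to $0$ as $z\downarrow0$. By the envelope theorem,

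$$\partial_yG_z(y)=\tau_z(y),\qquad\partial_zG_z(y)=\phi(\tau_z(y)). \tag{8}$$

Also, $G_z(0+)=z\phi_\infty$, and $G_z(y)\to0$ as $z\downarrow0$. For $x$ in packet $n$, define

$$d_z(x)=\max_{i\le n}\{t_i+G_z(x-x_{i-1})\}. \tag{9}$$

Set $W_z=d_z-t(x)$ and $\delta_z(x)=\tau_z(x-x_{i-1})$, where $i$ is the largest maximizer in (9).

For the Gaussian channel, $G_z(y)=z(1+p)$, where $p$ is the power that gives rate $1/\tau_z(y)$. Therefore, while index $i$ is the maximizer, the transmit power is $(t-t_i)/z-1$. In comparison, the offline policy of [2] has the form $((\mu-t)/\lambda-1)^+$.

**Proof of Lemma 1 for bit delay:** The function $d_z$ is nondecreasing and at least $t(x)$. Inside a packet, it is a maximum of finitely many continuously differentiable functions of $(x,z)$. Wherever a partial derivative of such a maximum exists, it equals that of every maximizing term. Hence, by (8), $\partial_xd_z=\delta_z$ for almost every $x$, and $\partial_zd_z=\phi(\delta_z)$ for almost every $z$. The first identity shows that we have a timetable. The second, with $d_z(x)\to t(x)$ as $z\downarrow0$, gives (b) with equality.

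Property (a) is clear, and (d) holds with $\Delta_z(x)=\tau_z(x-x_{n-1})$. An inserted packet adds one term to (9). This cannot lower the maximum, and it either leaves the largest maximizer unchanged or moves it to the new packet. Thus, $\delta_z$ does not increase, and (e) follows.

For (c), let the given schedule have power $p$ and departure times $f$, and put $\delta'(w)=1/r(p(f(w)))$. The change of variables $w=B(t)$ gives

$$\int_{x'}^x\delta'(w)\,dw\le f(x)-f(x'),\qquad\int_0^{x_N}\phi(\delta'(w))\,dw\le E'.$$

Since $f(x')\ge t_i$ for $x'>x_{i-1}$, we have $t_i\le f(x)-\int_{x_{i-1}}^x\delta'$ for $x>x_{i-1}$. Also, $G_\theta(x-x_{i-1})=\theta\phi_\infty+\int_{x_{i-1}}^x\tau_\theta(x-w)\,dw$. Adding these and maximizing over $i$,

$$d_\theta(x)-f(x)\le\theta\phi_\infty+\int_0^x\big(\tau_\theta(x-w)-\delta'(w)\big)^+dw. \tag{10}$$

Now $\tau_\theta(y)>\tau$ if and only if $y<-\theta\phi'(\tau)$. Therefore, for any $\delta>0$,

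$$\int_0^\infty(\tau_\theta(y)-\delta)^+dy=\int_\delta^\infty-\theta\phi'(\tau)\,d\tau=\theta(\phi(\delta)-\phi_\infty). \tag{11}$$

Integrating (10) over $x\in(0,x_N]$, exchanging the integrals, and using (11), we get $\int_0^{x_N}(d_\theta-f)\,dx\le\theta E'$. This is (6). ■

### B. Construction for Packet Delay

In the previous subsection, each bit is postponed, as $z$ grows, at a rate equal to the energy it uses. For packets, we take this as the definition:

$$\frac{dC_n}{dz}=\phi(\delta_n),\qquad\delta_n=\frac{C_n-\max(C_{n-1},t_n)}{\ell}. \tag{12}$$

**Proof of Lemma 1 for packet delay:** Fix $N$, and consider (12) for $n\le N$ from an initial point at which all $\delta_n>0$. The right-hand side is locally Lipschitz, so there is a unique local solution.

First, we show that the total energy does not increase with $z$. Put $\varepsilon_n=\phi(\delta_n)$ and $\varepsilon_0=0$. For almost every $z$,

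$$\varepsilon_n-\varepsilon_{n-1}\le\ell\,\frac{d\delta_n}{dz}\le\varepsilon_n. \tag{13}$$

Let $\psi(\varepsilon)=-\phi'(\phi^{-1}(\varepsilon))$ for $\varepsilon>\phi_\infty$, and $\psi(\varepsilon)=0$ otherwise. This function is nonnegative and nondecreasing, so $\Psi(\varepsilon)=\int_0^\varepsilon\psi$ is convex. By (13),

$$\ell\,\frac{d\varepsilon_n}{dz}\le\psi(\varepsilon_n)(\varepsilon_{n-1}-\varepsilon_n)\le\Psi(\varepsilon_{n-1})-\Psi(\varepsilon_n). \tag{14}$$

The sum of (14) over $n$ is at most $-\Psi(\varepsilon_N)\le0$, as claimed. In particular, the $\delta_n$ stay away from $0$, and the solution exists for all $z\ge0$.

Next, solutions preserve order: $C(0)\le\hat C(0)$ implies $C(z)\le\hat C(z)$. Indeed, suppose that $C_{n-1}\le\hat C_{n-1}$ for all $z$. Wherever $C_n>\hat C_n$, we have $\delta_n>\hat\delta_n$, so $C_n-\hat C_n$ is decreasing. Hence this difference never becomes positive, and induction on $n$ applies.

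For $\eta>0$, let $C^\eta$ be the solution with $C_n^\eta(0)=t_n+n\eta$. It decreases as $\eta\downarrow0$. Let $C(z)$ be the limit, and define $\delta_n(z)$ from $C(z)$ as in (12). Property (a) is clear. Fatou's lemma, with $\phi(0)=\infty$, gives (b). In particular, $\delta_n(z)>0$ for almost every $z$. The upper bound in (13) gives $\ell\int_0^{\delta_n(z)}d\tau/\phi(\tau)\le z$ in the limit. This proves (d), with $\Delta_z$ defined by equality.

Inserting a packet raises the initial values and gives the old first packet a predecessor. By the same order argument, no $C_n(z)$ decreases. If $C_n(z)$ stays bounded, then both terms in the numerator of $\delta_n$ converge. This proves (e).

For (c), let $F_n$ be the completion times of the given schedule. Packet $n$ is sent between $\max(F_{n-1},t_n)$ and $F_n$. By Jensen's inequality, sending it at constant rate over that interval uses no more energy. Hence the solution $F(z)$ of (12) started at $F$ has energy $\ell\sum_n\varepsilon_n\le E'$ at $z=0$, and therefore for all $z$. Integrating (12),

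$$\ell\sum_n(F_n(\theta)-t_n)\le D'+\theta E'.$$

For small $\eta$ we have $C^\eta(0)\le F$. Thus, $C(\theta)\le F(\theta)$, which gives (6). ■

### C. Averaging the Family

Given $\gamma$ and $\kappa$, define the schedule $\pi_\kappa$ by the timetable

$$\bar W=\frac1\theta\int_0^\theta W_z\,dz,\qquad\bar\delta=\frac1\theta\int_0^\theta\delta_z\,dz,\qquad\text{where }\theta=\frac{\kappa\beta^*(\gamma)}{\gamma}. \tag{15}$$

It is deterministic and causal.

**Lemma 2** *If $r$ is regular, then for every bit,*

$$\bar W+\kappa\phi(\bar\delta)\le\gamma W_\theta. \tag{16}$$

**Proof:** Let $g(u)=\phi(\delta_{\theta u})$ for $u\in(0,1)$. By (5), $W_{\theta u}\le W_\theta-\theta\int_u^1g$. Integrating over $u$ gives

$$\bar W+\theta\int_0^1u\,g(u)\,du\le W_\theta.$$

Taking $z=0$ in (5) gives $\theta\int_0^1g\le W_\theta$. Adding $\gamma-1$ times this inequality to the previous one,

$$\bar W+\theta\int_0^1(\gamma-1+u)\,g(u)\,du\le\gamma W_\theta. \tag{17}$$

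By the arithmetic–geometric mean inequality, the integral in (17) is at least

$$\exp\left(\int_0^1\log(\gamma-1+u)\,du\right)\exp\left(\int_0^1\log g(u)\,du\right).$$

The first factor equals $\gamma/\beta^*(\gamma)$. The second is at least $\phi(\bar\delta)$, because $\log\phi$ is convex. Since $\theta\gamma/\beta^*(\gamma)=\kappa$, we obtain (16). ■

**Proof of Theorem 2(i):** Integrate (16) over all bits and use (6). This gives $D+\kappa E\le\gamma D'+\gamma\theta E'$, which is (4). ■

### D. Determining the Price from the Harvests

We now consider a stationary input, and write $\beta^*=\beta^*(\gamma)$. Let $p_\kappa(t)$, $B_\kappa(t)$ and $E_\kappa(t)$ be the power, departures and energy consumption of $\pi_\kappa$. The transmitter can compute these causally for any $\kappa$ by simulation.

We use Maker's ergodic theorem [20]: if $U$ is an ergodic measure-preserving map, $g_k\to g$ almost surely, and $\mathbb E\sup_k|g_k|<\infty$, then $N^{-1}\sum_{k<N}g_k\circ U^k\to\mathbb Eg$ almost surely.

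**Lemma 3** *Let $r$ be regular. Either $\bar D^*=\infty$ almost surely, or there is a finite continuous function $m(\kappa)$ with $m(0+)=\infty$ and the following property. For almost every realization with $\bar D^*<\infty$, and all rational $\kappa>0$, we have $E_\kappa(t)/t\to m(\kappa)$ and*

$$\bar D(\pi_\kappa)+\frac{\kappa}{\rho}\,m(\kappa)\le\gamma\bar D^*+\frac{\kappa}{\rho}\,\beta^*h. \tag{18}$$

**Proof:** First, any schedule with finite average delay satisfies

$$f(x_N)/x_N\to1/\rho. \tag{19}$$

To see this, fix $\eta>0$ and let $N'=\lceil(1+\eta)N\rceil$. Then $(x_{N'}-x_N)(f(x_N)-t_{N'})\le D_{N'}=O(N)$, so $t_N\le f(x_N)\le t_{N'}+O(1)$. Letting $\eta\downarrow0$ gives (19). If the schedule is also feasible for $E_a$, it therefore spends at most $(h/\rho+o(1))x_N$ energy on the first $N$ packets.

Next, extend the packet sequence to a two-sided stationary one, and fix a reference packet. Let $W_z^{(k)}$ and $\delta_z^{(k)}$ be its entries when exactly $k$ earlier packets are present. By Lemma 1(e), $W_z^{(k)}$ increases to a limit $W_z^{(\infty)}$. Put $J(\theta)=\mathbb E\int W_\theta^{(\infty)}dx$, where the integral is over the reference packet.

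Applying the ergodic theorem for each fixed $k$, and then monotone convergence, we get almost surely

$$\liminf_N\frac1N\int_0^{x_N}W_\theta\,dx\ge J(\theta).$$

If $J(\theta)=\infty$ for some $\theta$, then (6) and the energy bound above show that $\bar D^*=\infty$ almost surely. We may therefore assume that $J$ is finite everywhere.

By Lemma 1(d) and (e), the averaged entry $\bar\delta^{(k)}$ converges to $\bar\delta^{(\infty)}=\theta^{-1}\int_0^\theta\delta_z^{(\infty)}dz$. By (16), $\phi(\bar\delta^{(k)})\le\gamma W_\theta^{(\infty)}/\kappa$, which is integrable. Maker's theorem now shows that the energy of $\pi_\kappa$ on the first $N$ packets, divided by $x_N$, converges to $m(\kappa)/\rho$, where

$$m(\kappa)=\frac{\rho}{\mathbb EB_1}\,\mathbb E\int\phi(\bar\delta^{(\infty)})\,dx.$$

The quantity $\bar\delta^{(\infty)}$ is continuous in $\theta$, and $W_\theta^{(\infty)}$ is nondecreasing in $\theta$. Thus, $m$ is continuous by dominated convergence. Since $\bar\delta^{(\infty)}\le\Delta_\theta\downarrow0$ as $\kappa\downarrow0$, we have $m(0+)=\infty$.

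Finally, apply (4) to the first $N$ packets of any schedule that is feasible for $E_a$ and has finite average delay. Divide by $x_N$, let $N\to\infty$, and take the infimum over such schedules. This gives (18). In particular, $\pi_\kappa$ has finite average delay, so (19) applies to it and gives $E_\kappa(t)/t\to m(\kappa)$. ■

By (18), any price with $m(\kappa)\ge\beta^*h$ meets the delay target. The transmitter therefore only needs a price at which it consumes almost all of its harvest. Algorithm 1 finds one.

---

**Algorithm 1** Causal policy for the harvests $\hat E(t)=\beta E_a(t)$

Fix a list in which every pair $(\kappa,\eta)$ of positive rationals appears infinitely often. Start with the first pair.

1. At each integer time $t$, test whether
$$\frac{\beta^*}{\beta}\hat E(t)\le E_\kappa(t)\le\hat E(t)-2\eta t.$$
If the test fails, move to the next pair in the list.
2. Use power $p_\kappa(t)+\eta$ while $B(t)<B_\kappa(t)$, power $p_\kappa(t)$ while $B(t)=B_\kappa(t)$, and power $0$ while $B(t)>B_\kappa(t)$.
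3. If the battery empties, stay silent until the next harvest.

---

**Proof of Theorem 1(i):** The policy is causal. It transmits only when the battery is nonempty and $B(t)\le B_\kappa(t)\le B_a(t)$, so it is feasible for $\hat E$. Consider a realization with $\bar D^*<\infty$ for which Lemma 3 holds.

By (18), $m(\kappa)<\beta h$ for large rational $\kappa$. Since $m$ is continuous and $m(0+)=\infty$, some rational pair satisfies $\beta^*h<m(\kappa)<\beta h-2\eta$. This pair passes every test after some time. It appears infinitely often in the list, so only finitely many tests can fail. The final pair then satisfies

$$\beta^*h\le m(\kappa)\le\beta h-2\eta,$$

and (18) gives $\bar D(\pi_\kappa)\le\gamma\bar D^*$ for this pair.

It remains to show that the transmitter eventually follows $\pi_\kappa$ exactly. Its consumption is at most $E_\kappa(t)+\eta t+O(1)$. Hence the battery level tends to infinity, and step 3 is eventually never used.

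If the transmitter is then ahead of $B_\kappa$, it waits for a finite time. If it is behind, the gap never grows. The gap shrinks at rate at least $r(2\beta h+\eta)-r(2\beta h)>0$ whenever $p_\kappa\le2\beta h$. By Markov's inequality, this holds on at least half of $[0,t]$ for all large $t$, so the gap closes. From then on $B=B_\kappa$, and the two average delays are equal. ■

## IV. THE CONVERSE

We use a data stream whose rate grows logarithmically and which stops at a random time. Knowing the stopping time, an offline transmitter can lower its power linearly beforehand, as in [2]. A causal transmitter cannot.

### A. A Stream with an Unknown End

**Lemma 4** *Let $r(p)=\log(1+p)$, $0<\beta<\beta^*(\gamma)$, and $\kappa,\ell>0$. There are constants $T,V>0$, a random time $\sigma\in[1,T]$ with $\mathbb P(\sigma=T)=T^{-2}$, and a fixed sequence of packets of size $\ell$, with the following properties when the input consists of the packets that arrive by time $\sigma$.*

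*(a) Every causal policy has $\mathbb EY\ge V$, where $Y=\int_0^\sigma\big(B_a(t)-B(t)+\kappa p(t)\big)dt$.*

*(b) There is a schedule, depending on $\sigma$, with bounded energy and bounded finishing time, whose packet delay $D'$ and energy $E'$ satisfy $\mathbb E[\gamma D'+\kappa\beta E']<V$.*

**Proof:** Put $\zeta=\beta/\gamma$. We have

$$\sup_{K>0}\{1+\log K-\gamma\log(1+K)\}=\log\frac{\beta^*(\gamma)}{\gamma}.$$

The supremum is attained at $K=1/(\gamma-1)$ if $\gamma>1$, and is approached as $K\to\infty$ if $\gamma=1$. Hence we can choose $K$ such that $k=K/\zeta$ satisfies

$$1+\log k>\gamma\log(1+K). \tag{20}$$

Let $v(t)=\log^+(kt/\kappa)$ and $X(t)=\int_0^tv$. Packet $n$ arrives at the first time that $X(t)\ge(n-1)\ell$. Thus, $X(t)\le B_a(t)\le X(t)+\ell$ for $t\le\sigma$. Let $S(t)=\mathbb P(\sigma>t)$ equal $\min(1,t^{-2})$ for $t<T$, and $0$ for $t\ge T$. Put $\Phi(t)=\int_t^TS$. The constants in the $O(\cdot)$ terms below do not depend on $T$.

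First, consider a causal policy, and condition on its internal randomness. Before time $\sigma$, it uses the same rate $s(t)$ that it would use if $\sigma=T$. By Fubini's theorem,

$$\mathbb EY\ge\int_0^T\Big(\Phi\,(v-s)+\kappa S\,(e^s-1)\Big)dt. \tag{21}$$

Minimizing over $s$ and using $v\ge\log(kt/\kappa)$, the integrand is at least

$$\Phi\left(1+\log\frac{ktS}{\Phi}\right)-\kappa S. \tag{22}$$

On $[0,1]$ we have $S=1$ and $\Phi\le2$, so the integral of (22) there is bounded below by a constant. On $[1,T)$ we have $\Phi=1/t-1/T\le tS$. Since $\int_0^TS\le2$, part (a) holds with

$$V=(1+\log k)\log T-O(1). \tag{23}$$

Next, we construct the offline schedule. Let $t^*=\sigma/(1+K)$. Use rate $v(t)$ on $[0,t^*]$, and rate $\log^+\frac{\sigma-t}{\zeta\kappa}$ on $[t^*,\sigma]$. The second rate is at most $v(t)$, so data causality holds. The energy spent by time $\sigma$ satisfies

$$\zeta\kappa E(\sigma)\le\int_0^{t^*}Kt\,dt+\int_{t^*}^\sigma(\sigma-t)\,dt=\frac{\sigma^2}{2}\,\frac{K}{1+K}. \tag{24}$$

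The backlog is at most $\ell$ before $t^*$, and at most $\ell+\int_{t^*}^t\log\frac{Ku}{\sigma-u}\,du$ for $t\in[t^*,\sigma]$. Its integral over $[0,\sigma]$ is therefore at most

$$\ell\sigma+\int_{t^*}^\sigma(\sigma-u)\log\frac{Ku}{\sigma-u}\,du=\ell\sigma+\frac{\sigma^2}{2}\left(\log(1+K)-\frac{K}{1+K}\right). \tag{25}$$

The backlog at time $\sigma$ is $O(\sigma)$. Send it at power $\sqrt\sigma$. This takes time $O(\sigma/\log(1+\sqrt\sigma))$, and adds $o(\sigma^2)$ to both the delay and the energy as $\sigma\to\infty$. The packet delay exceeds the bit delay by at most $\ell$ times the finishing time, which is $O(\sigma)$. Adding (24) and (25),

$$\gamma D'+\kappa\beta E'=\gamma(D'+\zeta\kappa E')\le\frac{\sigma^2}{2}\big(\gamma\log(1+K)+\epsilon(\sigma)\big),$$

where $\epsilon$ is bounded, does not depend on $T$, and tends to $0$ at infinity. Since $\mathbb E[\sigma^2/2]=\log T+1/2$, the expectation of the right-hand side is $(\gamma\log(1+K)+o(1))\log T$. By (20) and (23), this is less than $V$ for large $T$. ■

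**Proof of Theorem 2(ii):** Packet delay is at least bit delay, and $Y\le D+\kappa E$ for either measure. By Lemma 4, for any causal policy the inequality fails at some value of $\sigma$. ■

### B. The Converse under Energy Harvesting

**Proof of Theorem 1(ii):** Apply Lemma 4 with $\kappa=\ell=1$. Divide time into frames of a fixed length $L$ that exceeds $T$ and all finishing times in part (b). Each frame contains an independent copy of the input, with stopping time $\sigma_j$ in frame $j$. At the end of frame $j$, the transmitter harvests the amount $E'(\sigma_j)$ that the offline schedule used in that frame. At time $0$, it harvests a large constant amount. Thus, $h=\mathbb EE'/L$.

The interarrival times are a function of a finite irreducible Markov chain, whose state is the number of packets in the current frame together with the index of the current packet. Starting this chain in its stationary law makes the input stationary. This alters only the first frame, which the offline transmitter serves from its initial harvest.

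Let $\bar B$ be the mean number of bits per frame. Repeating the offline schedule is feasible, so almost surely

$$\bar D^*\le\mathbb ED'/\bar B. \tag{26}$$

Now consider a causal policy feasible for $\beta E_a$. Let $Y_j$ be the integral, over the first $\sigma_j$ time units of frame $j$, of the transmit power plus the number of waiting bits that belong to frame $j$. Condition on the earlier frames and on the policy's randomness. The service given to frame $j$ is then a causal policy for the input of Lemma 4. Hence $Y_j$ has conditional mean at least $V$.

The same is true of $\min(Y_j,VT^2)$. Indeed, $Y_j$ is nondecreasing in $\sigma_j$. Either the truncation has no effect, or the event $\sigma_j=T$ alone contributes $V$. The strong law for bounded martingale differences now gives $\liminf_n n^{-1}\sum_{j\le n}Y_j\ge V$ almost surely.

The energy used in $n$ frames is at most $n(\beta\,\mathbb EE'+o(1))$. The rest of $\sum_{j\le n}Y_j$ is at most the bit delay of those frames. Therefore, by Lemma 4(b) and (26),

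$$\bar D\ge\frac{V-\beta\,\mathbb EE'}{\bar B}>\frac{\gamma\,\mathbb ED'}{\bar B}\ge\gamma\bar D^*.\qquad■$$

### C. The Competitive Ratio

**Proof of Corollary 1:** The function $\beta^*$ is decreasing, and $\beta^*(c)=c$. Theorem 2(i) with $\gamma=c$ gives both upper bounds. Theorem 2(ii) with $\beta=\gamma<c$ gives the Gaussian lower bound.

For power laws, rescaling time shows that the optimum ratio does not depend on $\kappa$. We may therefore take $\kappa=1$ and let rate $s$ cost power $(s/\alpha)^\alpha$. Fix $1\le\beta=\gamma<c$ and repeat the proof of Lemma 4 with two changes. Replace $\log^+y$ by $(\alpha+\log y)^+$ in the arrival rate and the offline rate, and send the final backlog at power $1$.

Since $(1+u/\alpha)^\alpha\le e^u$ for $u\ge-\alpha$, the bound (24) remains valid, and so does (25). The final backlog costs $O(\sigma^2/\alpha+\sigma)$. The expected offline quantity in Lemma 4(b) is thus at most $(\gamma\log(1+K)+O(1/\alpha))\log T+O(1)$.

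On the causal side, minimizing over $s$ replaces (22) by

$$\Phi\Big(1+\log(kt)-(\alpha-1)\big((\Phi/S)^{1/(\alpha-1)}-1\big)\Big).$$

As $\alpha\to\infty$, this increases to $\Phi(1+\log(ktS/\Phi))$. By monotone convergence, (23) holds in the limit. Choosing $T$ large and then $\alpha$ large, (20) shows that no policy is $\gamma$-competitive. ■

## V. NUMERICAL RESULTS

The table evaluates (1). On the Gaussian channel, it gives the worst-case threshold on the harvest gain for each delay factor.

| Delay factor $\gamma$ | 1 | 1.1 | 1.25 | 1.542 | 2 | 5 | 10 |
|---|---|---|---|---|---|---|---|
| Harvest factor $\beta^*(\gamma)$ | 2.718 | 2.139 | 1.818 | 1.542 | 1.359 | 1.113 | 1.053 |
| Gain in dB | 4.34 | 3.30 | 2.60 | 1.88 | 1.33 | 0.47 | 0.22 |

For large $\gamma$, we have $\beta^*(\gamma)=1+1/(2\gamma)+O(\gamma^{-2})$. Thus, a fractional energy surplus $\epsilon$ keeps the delay within a factor of about $1/(2\epsilon)$ of the offline minimum, however close the load is to capacity.

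As an example that can be checked by hand, take $r(p)=\sqrt p$, bit delay, and a single packet of size $B$. Then $G_z(y)=2\sqrt{zy}$, and $\pi_\kappa$ has $D=\frac89\sqrt\theta B^{3/2}$ and $E=B^{3/2}/\sqrt\theta$. Its delay–energy product is $\frac89B^3$. By the Cauchy–Schwarz inequality, the smallest offline product is $\frac49B^3$. At equal delay, the causal policy therefore uses twice the offline energy, within the guaranteed factor $e$.

## VI. CONCLUSIONS

We compared causal and offline delay minimization on a non-fading Gaussian channel with an unlimited battery. Over stationary inputs, the worst-case harvest factor needed for a delay factor $\gamma$ has the threshold $e(1-1/\gamma)^{\gamma-1}$, and one policy that uses no statistics works at any given factor above it. When energy is priced, the same curve holds for arbitrary finite data arrivals and gives the optimum competitive ratio $1.5422\ldots$.

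Theorem 1 concerns long-run averages. It gives no convergence rate and does not cover the boundary case $\beta=\beta^*(\gamma)$. Its converse uses high signal-to-noise ratios, so particular inputs may need a smaller gain. We have not determined the corresponding thresholds for finite batteries, fading channels, packet delay with unequal sizes, or a fixed power law exponent.

## REFERENCES

[1] J. Yang and S. Ulukus. Optimal packet scheduling in an energy harvesting communication system. *IEEE Trans. Comm.*, 60(1):220–230, 2012.

[2] T. Tong, S. Ulukus, and W. Chen. Optimal packet scheduling for delay minimization in an energy harvesting system. In *IEEE ICC*, 2015.

[3] A. Arafa, T. Tong, M. Fu, S. Ulukus, and W. Chen. Delay minimal policies in energy harvesting communication systems. *IEEE Trans. Comm.*, 66(7), 2018.

[4] Y. Cong and X. Zhou. Offline delay-optimal transmission for energy harvesting nodes. arXiv:1607.07508, 2016.

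[5] V. Sharma, U. Mukherji, V. Joseph, and S. Gupta. Optimal energy management policies for energy harvesting sensor nodes. *IEEE Trans. Wireless Comm.*, 9(4):1326–1336, 2010.

[6] F. Zhang and V. K. N. Lau. Closed-form delay-optimal power control for energy harvesting wireless system with finite energy storage. *IEEE Trans. Signal Proc.*, 62(21):5706–5715, 2014.

[7] B. Sayedana and A. Mahajan. Counterexamples on the monotonicity of delay optimal strategies for energy harvesting transmitters. arXiv:1910.03556, 2019.

[8] R. Vaze. Competitive ratio analysis of online algorithms to minimize data transmission time in energy harvesting communication system. arXiv:1112.5557, 2011.

[9] M. Rezaee, M. Mirmohseni, and M. R. Aref. On optimal online algorithms for energy harvesting systems with continuous energy and data arrivals. arXiv:1701.05392, 2017.

[10] D. Shaviv and A. Özgür. Universally near optimal online power control for energy harvesting nodes. *IEEE JSAC*, 34(12), 2016.

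[11] S. Albers and H. Fujiwara. Energy-efficient algorithms for flow time minimization. *ACM Trans. Algorithms*, 3(4), 2007.

[12] N. Bansal, K. Pruhs, and C. Stein. Speed scaling for weighted flow time. *SIAM J. Comput.*, 39(4), 2009.

[13] N. Bansal, H.-L. Chan, and K. Pruhs. Speed scaling with an arbitrary power function. *ACM Trans. Algorithms*, 9(2), 2013.

[14] L. L. H. Andrew, M. Lin, and A. Wierman. Optimality, fairness, and robustness in speed scaling designs. In *ACM SIGMETRICS*, 2010.

[15] Y. Khanna. Stochastic network speed scaling with competitive ratios independent of the network. arXiv:2610.03848, 2026.

[16] A. R. Karlin, C. Kenyon, and D. Randall. Dynamic TCP acknowledgment and other stories about $e/(e-1)$. *Algorithmica*, 36(3), 2003.

[17] J.-Y. Le Boudec and P. Thiran. *Network Calculus*. Springer, 2001.

[18] A. Harten, J. M. Hyman, and P. D. Lax. On finite-difference approximations and entropy conditions for shocks. *Comm. Pure Appl. Math.*, 29, 1976.

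[19] E. M. Gold. Language identification in the limit. *Information and Control*, 10(5), 1967.

[20] P. T. Maker. The ergodic theorem for a sequence of functions. *Duke Math. J.*, 6, 1940.
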